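\documentclass[a4paper,11pt,aps,tightenlines]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}

\begin{document}
\title{Exactly solvable steady-state dynamics with feedback on locally tree-like graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Infinite matrix-product edge messages approximate the steady-state dynamics of Markov processes on regular trees. We show that they can be exact, with bond dimension one or two, even though neighbors influence each other and states recur. We consider sweep dynamics, in which the vertices are updated repeatedly in a fixed order. For two-state rules with positive transition probabilities, we classify the positive one-step Markov messages that solve the cavity equation: in each state, a vertex must either ignore its neighbors or erase their memory. This condition is sufficient for any number of states. It solves the SIS model on a curve in parameter space along which the prevalence takes every value between zero and one. We prove that this endemic state describes locally tree-like regular expanders, swept in a bounded number of independent sets, for exponentially long times and from any initial state with a positive infected fraction. The condition also solves zero-field Metropolis dynamics with a tuned attempt probability, up to and including the Ising critical point if the degree is at least four. In contrast, no finite bond dimension is exact for interacting Ising heat-bath dynamics in equilibrium.
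\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Consider variables $x_i$ with $r$ states on the vertices of a $z$-regular graph. When vertex $i$ is updated, its state changes from $x$ to $x'$ with probability
\begin{equation}\label{eq:w}
 w(x'|x,\vy),\qquad \vy=(y_1,\dots,y_z),
\end{equation}
where $\vy$ lists the current states of the neighbors and $w$ is symmetric in them. Without detailed balance, even the one-site marginal of the steady state is usually unknown. With detailed balance, the temporal correlations usually are.

On a tree, the dynamic cavity method reduces the problem to an equation for the trajectories on one edge \cite{neri,kanoria,lacker}. It has two standard solvable classes. In fully asymmetric networks, a signal cannot return to its sender \cite{dgz,neri}. In unidirectional processes such as SIR, a vertex cannot return to an earlier state \cite{karrer,lokhov,sharkey}. For reciprocal interactions and recurrent states, one generally has to truncate the memory of the trajectories \cite{delferraro,mann,hu}. The susceptible-infectious-susceptible (SIS) model is the main example. Its continuous-time version is known to survive for exponentially long times on random regular graphs in the supercritical phase \cite{lalley,mourrat}, but these results give no formula for the prevalence.

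Matrix products make the truncation systematic \cite{barthel,crotti}. Crotti, Barthel, and Braunstein \cite{edc} applied them directly to the steady state. Their eternal dynamic cavity (EDC) method represents an infinite edge trajectory by one tensor of bond dimension $d$, and they found it accurate at small $d$. This raises the question whether a finite $d$ can be exact for a recurrent process with feedback. Such a fixed point would be a closed-form solution of an infinite interacting system, including its multi-time correlations.

In this work, we show that such fixed points exist for standard models when the vertices are updated in a fixed order. Theorems~\ref{thm:class} and \ref{thm:closure} give a criterion and construct the corresponding steady states. For two states and positive probabilities, the criterion accounts for every exact message with one step of memory. Theorems~\ref{thm:metro} and \ref{thm:heatbath} treat the Ising model. The main application is Theorem~\ref{thm:sis}, which solves the endemic state of the SIS model on a curve in parameter space and proves that large tree-like expanders follow this solution for exponentially long times.

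The solutions have relatives in other settings. Like the disorder solutions of lattice models \cite{stephenson,verhagen}, they exist on submanifolds of parameter space. On a line, related structures occur in probabilistic cellular automata with memory two \cite{casse}, and in quantum circuits whose influence matrix is a product state or a small matrix product \cite{bertini,lerose,klobas}. The cancellation behind the Ising solution resembles the Onsager reaction term \cite{tap} and overrelaxation \cite{adler}. The proofs below do not use results from these works.

\section{Sweep dynamics and Markov edge messages}
A \emph{sweep} updates every vertex once, and all sweeps use the same order. We write $x_i^n$ for the state after $n$ sweeps. Only the relative order of neighbors matters. On the infinite tree, an order is an orientation of the edges in which each vertex can be reached from only finitely many others. An example is the two-class sweep, which updates first the even and then the odd sublattice. The property that we need is that \emph{the two ends of each edge are updated alternately}.

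This dynamics falls within the framework of Ref.~\cite{edc}. On a tree, choose integers $t_i$ with $t_j=t_i+1$ whenever $i$ precedes its neighbor $j$, and assign the time $t_i+2n$ to the $n$th update of $i$. The state at time $t+1$ is then drawn from the vertex's own state at time $t-1$ and its neighbors' states at time $t$. So the sweep dynamics is one of two non-interacting halves of a synchronous dynamics for pairs of consecutive states. If $w$ does not depend on $x$, it is one half of ordinary parallel dynamics.

Let $K:=z-1\ge1$, and list the states on an edge in the order $\dots,x^n,y^n,x^{n+1},\dots$ in which they are produced. The homogeneous cavity equation is
\begin{equation}\label{eq:bp}
 m(\ox,\oy_1)=\sum_{\oy_2,\dots,\oy_z}\prod_n w(x^{n+1}|x^n,\vy^n)\prod_{k=2}^z m(\oy_k,\ox),
\end{equation}
where the first argument of $m$ is the output of a branch and the second is the input imposed on it. A transition kernel $g$ defines the \emph{Markov message}
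\begin{equation}\label{eq:markov}
 m_g(\ox,\oy)=\prod_n g(x^{n+1}|x^n,y^n).
\end{equation}
This is the pair approximation for trajectories. It is an infinite matrix product with $d=r$ and one tensor per sweep,
\begin{equation}
 [A(x',y)]_{a,b}=g(x'|a,y)\,\delta_{b,x'}.
\end{equation}
If $g(x'|x,y)$ does not depend on $x$, one can take $d=1$.

To give Eq.~\eqref{eq:bp} a precise meaning for infinite trajectories, multiply it by the reverse message. The right-hand side becomes an edge marginal of the \emph{star chain}. In this Markov chain, a center is updated with $w$, and its $z$ leaves are then updated independently with $g$. We call $g$ \emph{exact} if, in the stationary star chain,
\begin{equation}\label{eq:exact}
 \Pr\big(x^{n+1}=x'\,\big|\,x^s,y_1^s\text{ for }s\le n\big)=g(x'|x^n,y_1^n).
\end{equation}
In that case, the EDC update reproduces the message without any truncation.

\section{Exact fixed points of belief propagation}
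We call a state $x$ \emph{deaf} if
\begin{equation}\label{eq:deaf}
 w(x'|x,\vy)=g(x'|x,y)\quad\text{for all } x',\vy,y.
\end{equation}
A vertex in a deaf state ignores its neighbors. We call $x$ \emph{erasing} if there is a distribution $g_x$ such that
\begin{subequations}\label{eq:erase}
\begin{align}
 g(y'|y,x)&=g_x(y'),\label{eq:erase-a}\\
 g(x'|x,y_1)&=\sum_{y_2,\dots,y_z}w(x'|x,\vy)\prod_{k=2}^z g_x(y_k)\label{eq:erase-b}
\end{align}
\end{subequations}
for all values of the free variables. The first equation says that a neighbor which reads $x$ forgets its own previous state. The second is the resulting self-consistency condition. The pair $(w,g)$ is \emph{matched} if every state is deaf or erasing.

\begin{theorem}\label{thm:class}
(a) For any $r$, if $(w,g)$ is matched, then $g$ is exact.

(b) Let $r=2$, and let all entries of $w$ and $g$ be positive. If $g$ is exact, then $(w,g)$ is matched.
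\end{theorem}

Part (b) gives a short list. Take the states to be $0$ and $1$. Let $f_x(n)$ be the probability of moving from $x$ to $1$ when $n$ neighbors are in state $1$, and put
\begin{equation}
 F_{x,y}(s):=\sum_{n=0}^K\binom Kn s^n(1-s)^{K-n}f_x(n+y).
\end{equation}
Up to exchanging the two states, an interacting positive rule has a positive exact Markov message if and only if one of the following holds:
\begin{subequations}
\begin{align}
 &f_1\equiv p\ \text{ and }\ F_{0,0}(p)=p&&\text{for some }p\in(0,1),\label{eq:contagion}\\
 &F_{x,y}(p_x)=p_y\ \text{ for all }x,y&&\text{for some }p_0,p_1\in(0,1).\label{eq:memoryless}
\end{align}
\end{subequations}
The first family consists of contagion models with an arbitrary infection function $f_0$, subject to one equation for the recovery probability. The second family has $d=1$.

A matched pair determines the process on the whole tree. For a finite connected set $U$ of vertices, define the \emph{$U$-chain} as follows. The vertices of $U$ are updated in the given order with the rule $w$. When a vertex in an erasing state $x$ is updated, each of its neighbors outside $U$ is replaced by a fresh independent sample from $g_x$. Otherwise the vertex is deaf and needs no replacement.

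\begin{theorem}\label{thm:closure}
Let $(w,g)$ be matched, and suppose that some state $x_*$ satisfies $w(x_*|x,\vy)\ge\delta>0$ for all $x,\vy$. Fix a sweep order on the $z$-regular tree. Every $U$-chain has a unique stationary law. The dynamics on the tree has a stationary process $\mu$ whose restriction to each finite connected $U$ is the stationary $U$-chain.
\end{theorem}

Every local multi-time correlation of $\mu$ is therefore given by a finite stochastic matrix. In particular, each single vertex is an $r$-state Markov chain. Theorems~\ref{thm:class} and \ref{thm:closure} are proved in Appendices~\ref{sec:leaves} and \ref{sec:class}.

\section{Results}
We begin with the zero-field Ising model with coupling $J\ge0$, and put $\theta:=\tanh J$. The Metropolis rule with attempt probability $\alpha$ flips $\sigma_i$ with probability
\begin{equation}\label{eq:metro}
 \alpha\min\big\{1,e^{-2J\sigma_i\sum_{k\in\partial i}\sigma_k}\big\}.
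\end{equation}
With $\epsilon:=(1-\theta)/2$, define
\begin{equation}\label{eq:alpha}
 \alpha_*:=\frac{2\epsilon(1-\epsilon)}{Q},\qquad
 Q:=\sum_{n=0}^z\binom zn\min\big\{\epsilon^n(1-\epsilon)^{z-n},\,\epsilon^{z-n}(1-\epsilon)^n\big\}.
\end{equation}

\begin{theorem}\label{thm:metro}
If $\alpha=\alpha_*<1$, the rule \eqref{eq:metro} is matched with the $d=1$ message
\[
 g(\sigma'|\sigma,\tau)=\tfrac12(1+\theta\sigma'\tau).
\]
The process $\mu$ is the equilibrium dynamics of the free Gibbs measure, and
\[
 \langle\sigma_i^0\sigma_i^n\rangle=\theta^{2n}.
\]
For $z\ge4$, the condition $\alpha_*<1$ holds for all $\theta\le1/(z-1)$, including the critical point. For $z=3$, it holds exactly when $\theta<\sqrt2-1$.
\end{theorem}

For example, the critical model with $z=4$ is solved at $\alpha=6/7$, and its autocorrelation is $9^{-n}$. The heat-bath (Glauber) rule studied in Ref.~\cite{edc} has the same equilibrium measures, but behaves differently.

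\begin{theorem}\label{thm:heatbath}
Consider two-class heat-bath sweeps for the Ising model on the $z$-regular tree with $J\ne0$ and any field, started from any Gibbs measure. The matrix $\big(\langle\sigma_i^0\sigma_i^{n+n'}\rangle\big)_{n,n'\ge1}$ has infinite rank. Hence no matrix-product messages of finite bond dimension reproduce this dynamics exactly.
\end{theorem}

Both theorems are proved in Appendix~\ref{sec:ising}.

We now turn to the SIS model, with $0$ for susceptible and $1$ for infectious. At its update, an infectious vertex recovers with probability $\rho$. A susceptible vertex is infected by each infectious neighbor independently with probability $\lambda$. Thus
\begin{equation}\label{eq:sis}
 w(0|1,\vy)=\rho,\qquad w(0|0,\vy)=\prod_{k=1}^z(1-\lambda y_k).
\end{equation}
There is no spontaneous infection, and detailed balance fails. Condition \eqref{eq:contagion} becomes
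\begin{equation}\label{eq:curve}
 \lambda=\frac{1-\rho^{1/(z-1)}}{1-\rho}.
\end{equation}

A sequence of $z$-regular graphs $G_N$ with $N$ vertices is \emph{locally tree-like} if, for every $R$, the fraction of vertices whose $R$-neighborhood contains a cycle tends to zero. It is an \emph{expander} sequence if, for some fixed $h>0$, every set $S$ of at most $N/2$ vertices has at least $h|S|$ outgoing edges. Random regular graphs with $z\ge3$ have both properties with high probability \cite{bollobas,wormald}.

\begin{theorem}\label{thm:sis}
Let $z\ge3$ and $0<\rho<1$, and let $\lambda$ be given by Eq.~\eqref{eq:curve}.

(a) The SIS rule is matched with a message of bond dimension two. In the steady state $\mu$, the prevalence and the autocovariance are
\begin{equation}\label{eq:solution}
 \pi=\frac{(1-\rho)(1+\lambda\rho)}{1+\lambda\rho(1-\rho)},\qquad
 \operatorname{Cov}(x_i^0,x_i^n)=\pi(1-\pi)\big[-\lambda\rho(1-\rho)\big]^n.
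\end{equation}

(b) On the tree, the dynamics converges locally to $\mu$ from any independent initial states whose infection probabilities are bounded away from zero.

(c) Let $G_N$ be locally tree-like $z$-regular expanders. Let a sweep update at most $\chi$ independent sets in turn, with $\chi$ fixed. For all $\eta,\varepsilon>0$, there are $n_0,c>0$ with the following property. For large $N$ and every initial configuration with at least $\eta N$ infectious vertices,
\begin{equation}\label{eq:longtime}
 \Pr\Big(\Big|\frac1N\sum_i x_i^n-\pi\Big|\le\varepsilon\ \text{ for all }n_0\le n\le e^{cN}\Big)\ge1-e^{-cN}.
\end{equation}
The same holds for $N^{-1}\sum_i\varphi_i$, where $|\varphi_i|\le1$ depends on the trajectories within distance $R$ of $i$ in sweeps $n,\dots,n+L$. Then $\pi$ is replaced by the average of the $\mu$-expectations of the $\varphi_i$ over tree-like neighborhoods, and $n_0,c$ also depend on $R,L$.
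\end{theorem}

Every $z$-regular graph admits a sweep with $\chi\le z+1$. For $z=3$, the curve is $\lambda=1/(1+\sqrt\rho)$. At $\rho=1/4$ and $\lambda=2/3$, for instance, the prevalence is exactly $7/9$, and the normalized autocovariance is $(-1/8)^n$. Along the curve, $\pi\to1$ as $\rho\to0$. As $\rho\to1$, we have $\pi\to0$ and $\lambda\to1/(z-1)$, which is the epidemic threshold at $\rho=1$.

The rule is not attractive on this curve: a susceptible vertex with only infectious neighbors is more likely to be infectious after its update than an infectious one. The usual monotone coupling of configurations is therefore unavailable. Appendices~\ref{sec:sistree} and \ref{sec:sisgraph} instead bound the conditional probabilities in the messages, uniformly over all histories. The upper and lower bounds converge to the same value because of Eq.~\eqref{eq:curve}.

\section{Random sweep orders and local sampling}
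A matched rule can also be started so that its messages are exact from the beginning. We illustrate this with the hard-core model at fugacity $\zeta$. Let $p\in(0,1)$ solve $p=\zeta(1-p)^z$. The homogeneous Bethe measure is the tree-indexed Markov chain in which a neighbor of an occupied vertex is empty, and a neighbor of an empty vertex is occupied with probability $p$.

\begin{theorem}\label{thm:hardcore}
If $\zeta(1-p)<1$, and in particular if $\zeta\le1$, this measure is a weak limit of factor-of-i.i.d.\ independent sets on the $z$-regular tree.
\end{theorem}

A factor of i.i.d.\ is an equivariant function of independent random labels on the vertices. The range in the theorem extends far beyond the uniqueness threshold, which is asymptotic to $e/z$ \cite{kelly}. At $\zeta=1$, the density is $(1+o(1))(\log z)/z$ for large $z$. To leading order, this is the largest density of any factor-of-i.i.d.\ independent set \cite{rahman}. We do not claim that the measure is itself a factor of i.i.d., a stronger property that has been studied for the Ising model \cite{lyons,nam}. The proof is in Appendix~\ref{sec:hardcore}.

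\section{Discussion}
Reciprocal interactions and recurrent states do not force a cavity message to have long memory. Under sweep updates, it suffices that a vertex erases its neighbors' memory whenever it is going to read them. For two-state rules with positive probabilities, this is the only way in which a positive one-step Markov message can be exact.

The solutions provide benchmarks for EDC and other closures in which both feedback and irreversibility are present. Theorems~\ref{thm:metro} and \ref{thm:heatbath} also show that the bond dimension needed for an exact description is not determined by the equilibrium measure. For $z\ge4$, the critical Ising measure has one local dynamics with $d=1$ and another with $d=\infty$.

The results have two main limitations. The SIS solution requires the curve \eqref{eq:curve} and sweep updates, so it does not cover the synchronous or continuous-time SIS rules of Ref.~\cite{edc}. The classification concerns two states and one step of memory. Whether further two-state rules become solvable at larger finite bond dimension remains open.

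\appendix

\section{Removal of leaves}\label{sec:leaves}
\begin{lemma}\label{lem:leaf}
Let $(w,g)$ be matched, and let $k$ be a leaf of $U$ with neighbor $i\in U$. The restriction of a stationary $U$-chain to $U\setminus\{k\}$ is a stationary $(U\setminus\{k\})$-chain.
\end{lemma}
\begin{proof}
All neighbors of $k$ other than $i$ lie outside $U$. By Eqs.~\eqref{eq:deaf} and \eqref{eq:erase-b}, vertex $k$ is updated with the kernel $g$. Its state is read only by $i$.

Consider an update of $i$ from state $x$. If $x$ is deaf, the state of $k$ is irrelevant. Suppose that $x$ is erasing. Since the previous update of $i$, vertex $k$ has been updated exactly once, and it read $x$. By Eq.~\eqref{eq:erase-a}, its new state has law $g_x$ conditionally on the preceding history. No vertex has read this state since. Given the history of $U\setminus\{k\}$, it is therefore a fresh sample from $g_x$, as the smaller chain requires.
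\end{proof}

The star chain is the $U$-chain of a star. Removing all its leaves but one gives the chain on an edge, in which both ends are updated with $g$. This is Eq.~\eqref{eq:exact} and proves Theorem~\ref{thm:class}(a).

For Theorem~\ref{thm:closure}, note that one sweep takes any configuration of $U$ to the constant configuration $x_*$ with probability at least $\delta^{|U|}$. The stationary law is thus unique. After $n$ sweeps, the total variation distance from it is at most
\begin{equation}\label{eq:doeblin}
 \big(1-\delta^{|U|}\big)^n.
\end{equation}
By Lemma~\ref{lem:leaf}, the stationary $U$-chains are consistent, and Kolmogorov's extension theorem gives a process $\mu$ on the tree. The result of a sweep on a finite set involves only finitely many updates. For large $U$, none of them reads a vertex outside $U$. Letting $U$ increase to the tree shows that $\mu$ follows the original dynamics.

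\section{Classification of two-state rules}\label{sec:class}
We prove Theorem~\ref{thm:class}(b). Let $g$ be exact, and define $2\times2$ stochastic matrices by $\Gamma_x(y,y'):=g(y'|y,x)$.

\paragraph{Conditional laws of the hidden leaves.}
Let $H$ be a finite history of the center and the first leaf, ending with $y_1^{n-1},x^n$. All such histories have positive probability. Let $\nu_H$ be the conditional law of $(y_2^n,\dots,y_z^n)$ given $H$. It is exchangeable and strictly positive, and it is unchanged by conditioning also on $y_1^n$. Let $V_x$ be the linear span of the $\nu_H$ with $x^n=x$.

In the rest of this appendix, $n\in\{0,\dots,K\}$ denotes the number of hidden leaves in state $1$. Put $W_{x,y}^1(n):=f_x(n+y)$ and $W_{x,y}^0:=1-W_{x,y}^1$. These functions act on measures by multiplication. For every $\nu\in V_x$,
\begin{align}
 \langle\nu,W_{x,y}^1\rangle&=g(1|x,y)\,\langle\nu,1\rangle,\label{eq:V1}\\
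 (W_{x,y}^{x'}\nu)\,\Gamma_{x'}^{\otimes K}&\in V_{x'}.\label{eq:V2}
\end{align}
The first relation follows from Eq.~\eqref{eq:exact}. The second is Bayes' rule for the history extended by $y,x'$.

If $\Gamma_x$ is singular, its two rows are equal to some $g_x$. Then $V_x$ is spanned by $g_x^{\otimes K}$, and Eq.~\eqref{eq:V1} shows that $x$ is erasing. It remains to show that $x$ is deaf whenever $\Gamma_x$ is invertible. By symmetry, assume that $\Gamma_1$ is invertible.

\paragraph{The function $f_1$ is geometric.}
For $x=x'=1$ and either $y$, the map in Eq.~\eqref{eq:V2} is an injection of the finite-dimensional space $V_1$ into itself, hence a bijection. It follows that $W^1_{1,0}V_1=W^1_{1,1}V_1$. So $V_1$ is invariant under multiplication by the ratio $f_1(n+1)/f_1(n)$. It is then invariant under all polynomials in this ratio, including the indicators of its level sets.

Restrict a strictly positive element of $V_1$ to the level set where the ratio equals $\kappa$. Applying Eq.~\eqref{eq:V1} with $y=0$ and $y=1$ gives $\kappa=g(1|1,1)/g(1|1,0)$. There is thus only one level set, and
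\begin{equation}
 f_1(n)=a\kappa^n,\qquad 0\le n\le z.
\end{equation}
If $\kappa=1$, state $1$ is deaf by Eq.~\eqref{eq:V1}. We assume $\kappa\ne1$ and derive a contradiction.

\paragraph{Both spaces are one-dimensional.}
Let $D:=\operatorname{diag}(1,\kappa)$ and $B:=D\Gamma_1$. Iterating Eqs.~\eqref{eq:V1} and \eqref{eq:V2} with $x=x'=1$ and $y=0$ gives
\begin{equation}\label{eq:geometric}
 \big\langle\nu,(B^t\mathbf1)^{\otimes K}\big\rangle=\big(g(1|1,0)/a\big)^t\langle\nu,1\rangle
 \qquad(\nu\in V_1,\ t\ge0).
\end{equation}
The matrix $B$ is positive and invertible, so its eigenvalues satisfy $b_+>|b_-|>0$. Since $B\mathbf1=(1,\kappa)^{\mathsf T}$, the vector $\mathbf1$ is not an eigenvector. Write $\mathbf1=e_++e_-$ with nonzero right eigenvectors $e_\pm$. The left-hand side of Eq.~\eqref{eq:geometric} is
\begin{equation}
 \sum_{j=0}^K\binom Kj\big\langle\nu,e_+^{\otimes(K-j)}\otimes e_-^{\otimes j}\big\rangle\,\big(b_+^{K-j}b_-^j\big)^t.
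\end{equation}
These exponentials are distinct. For $\nu=\nu_H$, the coefficient with $j=0$ is nonzero, because both entries of $e_+$ have the same sign. All other coefficients must therefore vanish. By exchangeability, $\nu_H=\ell^{\otimes K}$, where $\ell$ is the left Perron vector of $B$, normalized to sum to one. Hence $\dim V_1=1$.

Since $\ell D\Gamma_1=b_+\ell$, Eq.~\eqref{eq:V2} with $x=0$ and $x'=1$ now gives
\begin{equation}\label{eq:posterior}
 W^1_{0,y}\,\nu\ \propto\ (\ell D)^{\otimes K}\qquad(\nu\in V_0,\ y=0,1).
\end{equation}
Thus $\dim V_0=1$, and $f_0(n+1)/f_0(n)$ is a constant $\kappa_0>0$.

\paragraph{The contradiction.}
The measures $(1-a\kappa^{n+y})\ell^{\otimes K}$ for $y=0,1$ are linearly independent. By Eq.~\eqref{eq:V2} with $x=1$ and $x'=0$, the matrix $\Gamma_0^{\otimes K}$ maps both into the line $V_0$. So $\Gamma_0$ is singular. Let $(1-p,p)$ be its common row. Then $V_0$ is spanned by $(1-p,p)^{\otimes K}$, and Eq.~\eqref{eq:V1} yields
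\[
 g(1|0,1)=p\kappa_0,\qquad g(1|1,1)=p\kappa.
\]
Equation~\eqref{eq:posterior} says that $\ell D\propto(1-p,p\kappa_0)$. We can compute $\ell(1)/\ell(0)$ directly from this relation, or from $\ell\propto(\ell D)\Gamma_1$. The two results give
\begin{equation}
 \frac{p\kappa_0}{\kappa(1-p)}=\frac{p\kappa_0(1-p+p\kappa)}{1-p+p^2\kappa_0(1-\kappa)}.
\end{equation}
This rearranges to
\begin{equation}
 (\kappa-1)\big[(1-p)(1+p\kappa)+p^2\kappa_0\big]=0.
\end{equation}
The bracket is positive, which contradicts $\kappa\ne1$ and completes the proof.

\section{Metropolis and heat-bath dynamics}\label{sec:ising}
\paragraph{Proof of Theorem~\ref{thm:metro}.}
Fix the central spin, and let its neighbors disagree with it independently with probability $\epsilon$. A given pattern with $n$ disagreements occurs and leads to a flip with probability
\[
 \alpha\min\big\{\epsilon^n(1-\epsilon)^{z-n},\,\epsilon^{z-n}(1-\epsilon)^n\big\}.
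\]
This expression is unchanged when all neighbors are reversed. A flip with an agreeing first neighbor and a flip with a disagreeing first neighbor therefore both have probability $\alpha Q/2=\epsilon(1-\epsilon)$. Conditionally on the first neighbor, the flip probability is $\epsilon$ in the first case and $1-\epsilon$ in the second. In both cases, the new spin disagrees with that neighbor with probability $\epsilon$. This is Eq.~\eqref{eq:erase} for both states. Since $0<\alpha<1$, all entries of $w$ are positive and Theorem~\ref{thm:closure} applies.

Start the $U$-chain in the free Ising measure on $U$. Sampling the missing neighbors of a vertex extends this measure to the free Ising measure on a larger tree. The Metropolis update preserves the extended measure, and discarding the added spins restores the original one. By uniqueness, it is the stationary law of the $U$-chain. On an edge, the alternating sequence of spins is a Markov chain with correlation $\theta$ per step. One sweep consists of two steps, which gives $\theta^{2n}$.

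For $z=3,4$, we have $Q=6\epsilon^2-4\epsilon^3$, so
\[
 \alpha_*=\frac{1+\theta}{(1-\theta)(2+\theta)}.
\]
This is less than one exactly when $\theta<\sqrt2-1$, a range that includes $1/3$. For general $z$, it suffices that $1-Q<1/2$. For $z=5$ and $\theta\le1/4$,
\[
 1-Q=(15\theta-10\theta^3+3\theta^5)/8\le15/32.
\]
Finally, $1-Q$ is the total variation distance between two product measures with Bhattacharyya coefficient $(1-\theta^2)^{z/2}$. Hence $(1-Q)^2\le1-(1-\theta^2)^z\le z\theta^2$. For $z\ge6$ and $\theta\le1/(z-1)$, this is at most $6/25<1/4$.

\paragraph{Proof of Theorem~\ref{thm:heatbath}.}
On the sublattice of $i$, a sweep acts by the operator $P$ that takes the conditional expectation first given the opposite sublattice and then given the original one. This operator is self-adjoint for the Gibbs measure. The matrix in the theorem is therefore the Gram matrix of the functions $P^n\sigma_i$.

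The function $P^n\sigma_i$ depends only on spins within distance $2n$ of $i$, and it does depend on each spin at distance $2n$. To see this, flip such a spin and run both copies with the same uniform random thresholds. The discrepancy can reach $i$ in time only along the connecting path, advancing by one edge in each half-sweep. At each of these updates, all other inputs agree. The discrepancy is passed on with positive probability, and its sign is then multiplied by that of $J$. So the expectation at $i$ changes.

Every finite spin pattern has positive Gibbs probability. The functions $P^n\sigma_i$ are thus linearly independent in $L^2$, and their Gram matrix has infinite rank. Messages of bond dimension $d$ would give correlations of the form $u^{\mathsf T}T^{n-1}v$ with a $d^2\times d^2$ transfer matrix $T$. The rank would then be at most $d^2$.

\section{SIS dynamics on the tree}\label{sec:sistree}
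Put
\begin{equation}
 p:=1-\rho,\qquad F(s):=1-(1-\lambda s)^K,\qquad \Phi(s):=F(ps)/p.
\end{equation}
Equation~\eqref{eq:curve} implies $0<\lambda<1$ and $F(p)=p$. Since $K\ge2$, both functions are increasing and strictly concave on $[0,1]$. The iterates of $\Phi$ increase to $1$ from any $s\in(0,1]$. The numbers $u_0:=1$, $u_n:=F(u_{n-1})$ decrease to $p$.

\paragraph{The steady state.}
Define
\begin{equation}
 g(1|1,y)=p,\qquad g(1|0,y)=1-\rho(1-\lambda y).
\end{equation}
State $1$ is deaf. State $0$ is erasing with $g_0(1)=p$, since $(1-\lambda p)^K=\rho$. Theorem~\ref{thm:closure} applies with $x_*=0$ and $\delta=\min\{\rho,(1-\lambda)^z\}$. In the one-vertex chain, the transition $1\to0$ has probability $\rho$, and the transition $0\to1$ has probability
\[
 1-(1-\lambda p)^z=p(1+\lambda\rho).
\]
The stationary law and second eigenvalue of this chain give Eq.~\eqref{eq:solution}. This proves Theorem~\ref{thm:sis}(a).

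\paragraph{Messages away from the steady state.}
Let the initial states be independent, possibly deterministic. A \emph{reading} of $k$ by $i$ is the state of $k$ at an update of $i$. Impose a trajectory on $i$, and run the dynamics in the branch that contains $k$ when the edge between them is cut. Each reading then has a conditional probability of being $1$, given the earlier readings. We call it the \emph{cavity probability}. It depends on the imposed trajectory only up to that update.

For a finite connected $U$, the joint probability of its trajectories and of the readings across its boundary factorizes. The factors are the initial probabilities and transition probabilities inside $U$, and one message for each outside branch. Each message is a product of successive conditional probabilities. Hence the dynamics on $U$ can be generated by drawing each outside reading with its cavity probability, using fresh randomness every time.

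We bound these probabilities by deterministic numbers. At any moment, each edge carries one number $s\in[0,1]$, directed toward the endpoint that will be updated next. Initially, $s_{k\to i}:=\Pr(x_k^0=1)$. When $i$ is updated, its incoming numbers are replaced by
\begin{equation}\label{eq:s}
 s_{i\to j}:=\Phi(\bar s_{i,j}),\qquad
 \bar s_{i,j}:=\frac1K\sum_{k\in\partial i\setminus j}s_{k\to i}.
\end{equation}
We make one exception. At the first update of a vertex that is initially infectious with certainty, all its outgoing numbers are set to $1$.

\begin{lemma}\label{lem:sandwich}
Suppose that $j$ reads $i$ while $j$ is susceptible, and that the current number $s_{i\to j}$ was produced in sweep $n\ge0$. For every history of positive probability, the cavity probability lies in $[p\,s_{i\to j},u_n]$.
\end{lemma}
\begin{proof}
We use induction over the updates, each of which depends on finitely many earlier ones. For $n=0$, the reading is the initial state of $i$, and the claim holds.

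Otherwise, the last update of $i$ took place while $j$ was susceptible. Condition on the history of $i$ and on all readings that it made before this update. If $i$ was infectious, it remains so with probability $p$, which lies in the stated interval. This also covers the exceptional case.

If $i$ was susceptible, the induction hypothesis applies to its $K$ other neighbors. Their readings are conditionally independent, with probabilities $P_k\in[p\,s_{k\to i},u_{n-1}]$. By the inequality of arithmetic and geometric means,
\[
 p\,s_{i\to j}=F(p\bar s_{i,j})\le1-\prod_{k\in\partial i\setminus j}(1-\lambda P_k)\le F(u_{n-1})=u_n.
\]
Averaging over the part of the history that $j$ does not see preserves these bounds.
\end{proof}

\paragraph{Convergence.}
Compare the dynamics on $U$ with a $U$-chain started from the same configuration. Readings matter only at susceptible vertices, where the $U$-chain uses the probability $p$. By Lemma~\ref{lem:sandwich}, the two processes can be coupled so that a boundary reading in sweep $n$ causes the first disagreement with probability at most
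\begin{equation}\label{eq:coupling}
 (1-s_{k\to i})+(u_{n-1}-p).
\end{equation}
Suppose that all initial infection probabilities are at least $s_0>0$. Every number produced in sweep $n$ is then at least the $n$th iterate of $\Phi$ at $s_0$. So the bound \eqref{eq:coupling} tends to zero uniformly. Apply the coupling over a long fixed window at late times, and use Eq.~\eqref{eq:doeblin}. This proves Theorem~\ref{thm:sis}(b).

\section{SIS dynamics on finite graphs}\label{sec:sisgraph}
We prove Theorem~\ref{thm:sis}(c), and may assume $\eta,\varepsilon\le\pi/2$. Run the deterministic recursion \eqref{eq:s} on $G_N$ from the given configuration. Let $M_n$ be the average of the numbers on the $zN/2$ edges after sweep $n$.

\begin{lemma}\label{lem:spread}
There is $c_1>0$, depending only on $z,\rho,h$, such that
\begin{equation}
 1-M_n\le(1+2c_1\eta/\chi)^{-(n-1)}\qquad(n\ge1).
\end{equation}
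\end{lemma}
\begin{proof}
We have $\sum_j\bar s_{i,j}=\sum_k s_{k\to i}$ and $\Phi(s)\ge s$. So no update decreases the sum of the numbers. One of the independent sets contains at least $\eta N/\chi$ initially infectious vertices. Just after their first update, all their edges carry the number $1$. Hence $M_n\ge2\eta/\chi$ for all $n\ge1$.

Fix a sweep $n\ge2$. Let $Y_i$ be the mean of the $z$ incoming numbers at the update of $i$, and let
\[
 a_i:=\sum_{j\in\partial i}\big(\Phi(\bar s_{i,j})-\bar s_{i,j}\big)
\]
be the increase of the sum at this update. Below, $C$ denotes constants that depend only on $z,\rho,h$.

Since $\Phi''<0$ on $[0,1]$, there is $c_0>0$ with $\Phi(s)-s\ge c_0s(1-s)$. Each ordered pair $(k,l)$ of neighbors avoids at least $z-2$ choices of $j$. Therefore
\begin{equation}\label{eq:gain}
 a_i\ge\frac{c_0(z-2)}{K^2}\sum_{k,l\in\partial i}s_{k\to i}(1-s_{l\to i})\ge c_0Y_i(1-Y_i).
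\end{equation}
The inequality $|s-Y|\le s(1-Y)+Y(1-s)$ gives
\[
 \sum_k|s_{k\to i}-Y_i|\le2zY_i(1-Y_i)\le Ca_i.
\]
For the outgoing numbers, it follows that
\[
 \sum_j|s_{i\to j}-Y_i|\le a_i+\sum_j|\bar s_{i,j}-Y_i|\le Ca_i.
\]
On each edge, the number produced by the earlier endpoint is used by the later endpoint in the same sweep. Summing over edges,
\begin{equation}
 \sum_{\{i,j\}}|Y_i-Y_j|\le C\sum_i a_i.
\end{equation}

Let $Y_*$ be a median of the $Y_i$. Apply the expansion bound to the sets $\{Y_i>t\}$ for $t>Y_*$ and $\{Y_i<t\}$ for $t<Y_*$, and integrate over $t$. This gives
\[
 \sum_i|Y_i-Y_*|\le h^{-1}\sum_{\{i,j\}}|Y_i-Y_j|\le C\sum_i a_i.
\]
Together with Eq.~\eqref{eq:gain}, it implies $NY_*(1-Y_*)\le C\sum_i a_i$. The numbers present at the end of the sweep are outgoing numbers of this sweep, so also $N|M_n-Y_*|\le C\sum_i a_i$. Finally, $\sum_i a_i=(zN/2)(M_n-M_{n-1})$. We obtain
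\[
 M_n-M_{n-1}\ge c_1M_n(1-M_n),
\]
and the claim follows from $M_n\ge2\eta/\chi$.
\end{proof}

The numbers read by one independent set are all present at the same moment. Their total deficit $\sum(1-s)$ in sweep $n$ is thus at most $(zN/2)(1-M_{n-1})$. Consequently, the sum of the bounds \eqref{eq:coupling} over all readings in sweep $n$ is at most $N\xi_n$, where
\begin{equation}
 \xi_n:=z\big[\chi(1-M_{n-1})+u_{n-1}-p\big].
\end{equation}
By Lemma~\ref{lem:spread}, $\xi_n\to0$ uniformly in $N$ and in the admissible initial configuration.

Fix $R$ and $L$. Choose $L_0$ such that, for a ball $U$ of radius $R$, the bound \eqref{eq:doeblin} after $L_0$ sweeps is at most $\varepsilon/16$. Lift the order and the initial configuration to the universal cover of $G_N$. The numbers \eqref{eq:s} lift as well. For each vertex $i$, apply the coupling of Appendix~\ref{sec:sistree} to a ball around one lift of $i$, over sweeps $n-L_0+1,\dots,n+L$. Each reading on $G_N$ enters a bounded number of these couplings. We can therefore choose $n_0>L_0$ such that the failure probability, averaged over $i$, is at most $\varepsilon/16$ for all $n\ge n_0$.

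Now let $n_0\le n\le2n_0$. The observable $\varphi_i$ depends only on initial states and random choices within distance $R+\chi(2n_0+L)$ of $i$. For all but $o(N)$ vertices, this region is a tree, and $\varphi_i$ has the same law as on the cover. For large $N$, the mean of $N^{-1}\sum_i\varphi_i$ is thus within $\varepsilon/2$ of its value under $\mu$.

This average is a function of $O(N)$ independent random choices, each of which changes it by $O(1/N)$. By the bounded-differences inequality \cite{mcdiarmid}, it deviates from its mean by more than $\varepsilon/2$ with probability at most $2e^{-c_2N}$, for some $c_2>0$. The same estimates hold for the prevalence.

Except with probability $4(n_0+1)e^{-c_2N}$, both averages are therefore accurate to $\varepsilon$ throughout $[n_0,2n_0]$. On this event, the configuration after sweep $n_0$ has at least $(\pi-\varepsilon)N\ge\eta N$ infectious vertices. The estimate can then be applied again from that configuration. The Markov property at multiples of $n_0$ and a union bound give Eq.~\eqref{eq:longtime} with $c=c_2/3$ for large $N$.

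\section{Hard-core dynamics}\label{sec:hardcore}
Put $a:=\zeta(1-p)<1$ and $q:=p/(1+p)$. At an update, let an occupied vertex remain occupied with probability $p$. Let an empty vertex become occupied with probability $a$ if all its neighbors are empty, and remain empty otherwise. Since $a(1-p)^K=p$, this rule is matched: the occupied state is deaf, and the empty state is erasing with $g_0(1)=p$. Theorem~\ref{thm:closure} applies with $x_*=0$.

On independent sets, each update satisfies detailed balance at fugacity $a/(1-p)=\zeta$. As in Appendix~\ref{sec:ising}, sampling the missing neighbors extends the Bethe measure on $U$ to a larger tree, with empty neighbors added if the vertex is occupied. The Bethe measure is therefore the stationary law of every $U$-chain.

Order the vertices by independent uniform labels. A given path with $n$ vertices is monotone in a given direction with probability $1/n!$. So, almost surely, each vertex can be reached from only finitely many others. Let $d_i$ be the number of neighbors that precede $i$.

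We generate the initial state by a preliminary sweep. Vertex $i$ is occupied with probability $p(1+p)^{d_i-1}$ if none of its earlier neighbors is occupied, and is empty otherwise. This probability is at most $p(1-p)^{-K}=a$. For the $U$-chain, perform the same preliminary sweep, replacing earlier neighbors outside $U$ by independent Bernoulli variables of mean $q$.

With this initialization, Lemma~\ref{lem:leaf} holds without stationarity. Only the first reading of the leaf $k$ by its neighbor $i$ needs checking.

If $k$ precedes $i$, this reading occurs in the preliminary sweep. It is independent of the preceding history of $U\setminus\{k\}$ and has the required mean
\[
 p(1+p)^{d_k-1}(1-q)^{d_k}=q.
\]
If $i$ precedes $k$, the reading occurs in the first regular sweep and matters only when $i$ is empty. In that case, it is fresh and has the required mean
\[
 p(1+p)^{d_k-1}(1-q)^{d_k-1}=p.
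\]

Fix the order, a finite connected $U$, and a number $n$ of sweeps. The trajectories on $U$ up to sweep $n$ depend on finitely many updates, so they have the same law as in the chain on a sufficiently large finite subtree. Removing leaves shows that they form exactly the $U$-chain. By Eq.~\eqref{eq:doeblin}, the law on $U$ converges to the Bethe marginal, uniformly in the order. After each sweep, the configuration is an independent set and a factor of i.i.d. This proves Theorem~\ref{thm:hardcore}.

\begin{thebibliography}{99}
\bibitem{neri} I. Neri and D. Boll\'e, J. Stat. Mech. (2009) P08009.
\bibitem{kanoria} Y. Kanoria and A. Montanari, Ann. Appl. Probab. \textbf{21}, 1694 (2011).
\bibitem{lacker} D. Lacker, K. Ramanan, and R. Wu, \emph{Marginal dynamics of probabilistic cellular automata on trees}, arXiv:2510.22533.
\bibitem{dgz} B. Derrida, E. Gardner, and A. Zippelius, Europhys. Lett. \textbf{4}, 167 (1987).
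\bibitem{karrer} B. Karrer and M. E. J. Newman, Phys. Rev. E \textbf{82}, 016101 (2010).
\bibitem{lokhov} A. Y. Lokhov, M. M\'ezard, and L. Zdeborov\'a, Phys. Rev. E \textbf{91}, 012811 (2015).
\bibitem{sharkey} K. J. Sharkey, I. Z. Kiss, R. R. Wilkinson, and P. L. Simon, Bull. Math. Biol. \textbf{77}, 614 (2015).
\bibitem{delferraro} G. Del Ferraro and E. Aurell, Phys. Rev. E \textbf{92}, 010102(R) (2015).
\bibitem{mann} P. Mann and S. Dobson, \emph{Space--time message passing for endemic diseases}, arXiv:2608.08343.
\bibitem{hu} K. Hu and K. Ramanan, arXiv:2412.07710.
\bibitem{lalley} S. Lalley and W. Su, Ann. Appl. Probab. \textbf{27}, 2061 (2017).
\bibitem{mourrat} J.-C. Mourrat and D. Valesin, Electron. J. Probab. \textbf{21}, no. 31 (2016).
\bibitem{barthel} T. Barthel, C. De Bacco, and S. Franz, Phys. Rev. E \textbf{97}, 010104(R) (2018); T. Barthel, arXiv:1904.03312.
\bibitem{crotti} S. Crotti and A. Braunstein, Proc. Natl. Acad. Sci. USA \textbf{120}, e2307935120 (2023).
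\bibitem{edc} S. Crotti, T. Barthel, and A. Braunstein, \emph{Nonequilibrium steady-state dynamics of Markov processes on graphs}, arXiv:2411.19100.
\bibitem{stephenson} J. Stephenson, Phys. Rev. B \textbf{1}, 4405 (1970).
\bibitem{verhagen} A. M. W. Verhagen, J. Stat. Phys. \textbf{15}, 219 (1976).
\bibitem{casse} J. Casse and I. Marcovici, Ann. Henri Lebesgue \textbf{3}, 501 (2020).
\bibitem{bertini} B. Bertini, P. Kos, and T. Prosen, Phys. Rev. Lett. \textbf{123}, 210601 (2019).
\bibitem{lerose} A. Lerose, M. Sonner, and D. A. Abanin, Phys. Rev. X \textbf{11}, 021040 (2021).
\bibitem{klobas} K. Klobas, B. Bertini, and L. Piroli, Phys. Rev. Lett. \textbf{126}, 160602 (2021).
\bibitem{tap} D. J. Thouless, P. W. Anderson, and R. G. Palmer, Philos. Mag. \textbf{35}, 593 (1977).
\bibitem{adler} S. L. Adler, Phys. Rev. D \textbf{23}, 2901 (1981).
\bibitem{bollobas} B. Bollob\'as, Eur. J. Combin. \textbf{9}, 241 (1988).
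\bibitem{wormald} N. C. Wormald, \emph{Models of random regular graphs}, in Surveys in Combinatorics (Cambridge University Press, 1999), p.~239.
\bibitem{kelly} F. P. Kelly, J. R. Stat. Soc. B \textbf{47}, 379 (1985).
\bibitem{rahman} M. Rahman and B. Vir\'ag, Ann. Probab. \textbf{45}, 1543 (2017).
\bibitem{lyons} R. Lyons, Combin. Probab. Comput. \textbf{26}, 285 (2017).
\bibitem{nam} D. Nam, A. Sly, and L. Zhang, Commun. Math. Phys. \textbf{389}, 1009 (2022).
\bibitem{mcdiarmid} C. McDiarmid, \emph{On the method of bounded differences}, in Surveys in Combinatorics (Cambridge University Press, 1989), p.~148.
\end{thebibliography}
\end{document}
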